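# Quickest Detection of Rare Changes from Human Decisions: Delay Laws and the Cost of Violating the Sure-Thing Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the human-sensor system of Snow, Krishnamurthy and Sadler, a sensor reports a posterior belief to a human, and a detector who sees only the human's decisions must announce a change. We analyze the optimal delay as the change rate $\varepsilon$ tends to zero at a fixed false alarm probability. The human's choice probabilities are continuous and positive in the reported belief.

The delay is governed by *blind beliefs*, at which decisions carry no information. When decisions cannot move the public belief across these points, $\varepsilon$ times the delay converges to an explicit Riemann sum over them. With two actions and a Lipschitz response, any violation of the sure-thing principle forces delay of order $1/\varepsilon$ for all weak sensors and small false alarm probabilities. This is the order obtained with no observations at all. Under smoothness, moment and non-degeneracy conditions, we find the exact delay exponent for small false alarm probabilities. For one fixed human it takes every value in $[2/3,1]$ as the sensor varies.

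For the interference model of quantum decision theory, and sensors whose log-likelihood ratio has all exponential moments, we obtain three laws. The exponent is $2/3$ without interference, and $1/2$ for generic interference with three or more actions. It is $1$ for any interference with two actions, once the false alarm probability is below a critical value.

**Index Terms.** Quickest change detection, quantum decision making, sure-thing principle, confounded learning, human-sensor interface.

## I. Introduction

This paper asks how quickly a change can be detected from the decisions of humans who need not obey the law of total probability. Snow, Krishnamurthy and Sadler [1] formulated this detection problem and used quantum decision theory to accommodate violations of the sure-thing principle. They showed that the human cannot lower the optimal cost. They also reported reasonable performance in a numerical example motivated by such a violation, and left performance analysis open.

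We carry out that analysis for rare changes. If the change time has mean $1/\varepsilon$, a detector that reads the sensor directly has delay $O(\log(1/\varepsilon))$ [2], [3]. A detector that observes nothing has delay of order $1/\varepsilon$. We show that a violation of the sure-thing principle can put the human-sensor system at the second extreme.

*Remark.* As in [1], quantum probability serves only as a model of choice behavior. The proofs use classical probability.

### A. Human-Sensor Change Detection

At each time, the sensor combines the detector's public belief with a new measurement and reports the result. The human acts, and the detector updates the public belief from the action.

Suppose the probability of an action first rises and then falls as the reported belief increases. At some public belief, evidence for a change and evidence against it then have the same average effect on the human. The detector learns nothing there. Its belief is attracted to this point, and may be able to pass it only through the prior drift, which is of order $\varepsilon$ per step. We determine when this happens and what it costs.

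### B. Context and Literature

*1) Detection from local decisions.* Krishnamurthy studied the structure of optimal policies when the agents perform social learning [4] or are anticipatory [5]. For rational agents in a changing world, temporary information cascades are analyzed in [6], [7], and inertia after a change in [8]. Slow learning of a fixed state from actions is studied in [9], [10].

*2) Confounded learning.* Beliefs at which observations become uninformative are well known. Smith and Sørensen [11] found them in social learning with heterogeneous preferences and showed that they can be locally stable. In dynamic pricing, McLennan [12] and Harrison, Keskin and Zeevi [13] showed that the posterior may be unable to cross such a belief. Keller and Rady [14] found related trapping with a switching state. Our blind beliefs and barriers are these notions in the protocol of [1], and our trapping index solves Kesten's equation for random affine recursions [15]. The contribution here is the resulting optimal delay laws and their connection with the sure-thing principle. We know of no earlier version of these laws.

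*3) Quantum decision theory.* We use the interference formula described in [16], [17]. We also treat the Lindbladian steady state of [18] in the form adopted in [1].

### C. Main Results and Outline

Sections II and III describe the human and the detector. Section IV contains four results.

1. *A first-order law* (Theorem 1). The scaled delay lies asymptotically between two Riemann sums. They coincide when no decision moves the public belief across a blind belief.
2. *The role of the sure-thing principle* (Theorem 2). Among responses that are Lipschitz in log-odds, we characterize those with delay $o(1/\varepsilon)$ for every sensor and false alarm level. With two actions they are exactly the strictly monotone ones.
3. *The delay exponent* (Theorem 3). Under regularity conditions and for small false alarm probabilities, the exponent is the largest of finitely many explicit local indices.
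4. *The effect of interference* (Theorem 4). For sensors with exponential moments, generic interference speeds up detection if there are at least three actions. With two actions it causes delay of order $1/\varepsilon$ below a critical false alarm level.

Section V gives examples, and the Appendix contains the proofs. We use none of the structural theorems of [1].

## II. Model for Human Decision Making

### A. Response of the Decision Maker

Let $\mathcal A$ be a finite set of actions. A human who is told that the change has occurred with probability $\eta$ chooses action $a$ with probability $\Gamma_a(\eta)$. We call $\Gamma$ the *response*. Throughout, $\Gamma$ is continuous on $[0,1]$ and
$$g:=\min_{a,\eta}\Gamma_a(\eta)>0 .$$
Write $o(\eta)=\eta/(1-\eta)$ for the odds. Define $\tilde\Gamma$ by $\tilde\Gamma(\log o(\eta))=\Gamma(\eta)$.

### B. The Sure-Thing Principle and Interference

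With two actions, the response *violates the sure-thing principle* if some $\Gamma_1(\eta)$ lies outside the closed interval between $\Gamma_1(0)$ and $\Gamma_1(1)$.

The standard quantum explanation represents the belief by the vector $\sqrt{1-\eta}\,\psi_0+\sqrt\eta\,\psi_1$, with $\psi_0,\psi_1$ orthonormal. Any fixed evolution followed by a measurement then gives
$$\Gamma(\eta)=(1-\eta)\,p+\eta\, q+2\sqrt{\eta(1-\eta)}\;w. \tag{1}$$
Here $p,q$ are probability vectors, and the entries of the *interference vector* $w$ sum to zero. The law of total probability is the case $w=0$. We allow every $w$ for which (1) is positive.

### C. The Lindbladian Steady State

The two-action model of [1, Sec. V-A] can be solved explicitly. Denote its parameters by $(\alpha_L,\lambda,\phi)$, with $\alpha_L,\phi\in(0,1)$. Let $\bar\mu(\eta)$ be the average, under the reported belief, of its two state-dependent defection probabilities.

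In steady state, the marginal on the state of nature is the reported belief. Tracing out that coordinate gives a $2\times2$ density matrix $\varsigma$ satisfying
$$-i(1-\alpha_L)[J,\varsigma]+\alpha_L\big((1-\phi)\operatorname{diag}(1-\bar\mu,\bar\mu)+\phi\operatorname{diag}(\varsigma)-\varsigma\big)=0,$$
where $J$ is the all-ones matrix. Eliminating the off-diagonal entry gives the defection probability
$$\frac{(1-\phi)\bar\mu(\eta)+k}{1-\phi+2k},\qquad k=\frac{2(1-\alpha_L)^2}{\alpha_L^2}.$$

This is affine in $\eta$, so for fixed parameters the model is the case $w=0$ of (1). A violation in the sense above requires a parameter, such as $\phi$, to vary with the belief. Theorems 1–3 are stated for general responses and allow such dependence.

## III. Quickest Change Detection with a Human in the Loop

### A. Change Detection Protocol [1]

The change time satisfies $\mathbb P(\tau^0=n)=\varepsilon(1-\varepsilon)^{n-1}$ for $n\ge1$. A *sensor* is a pair of distinct, mutually absolutely continuous laws $P_0,P_1$. Given $\tau^0$, its measurements are independent, with law $P_0$ before $\tau^0$ and law $P_1$ from $\tau^0$ on. Let $Z=\log(dP_1/dP_0)$, and let $t$ be the total variation distance between the two laws.

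The public belief is $\pi_n=\mathbb P(\tau^0\le n\mid a_1,\dots,a_n)$, with $\pi_0=0$. Write $\pi^+=\pi+\varepsilon(1-\pi)$. At time $n$:

1. The sensor reports the posterior $\eta_n$, given by $o(\eta_n)=o(\pi_{n-1}^+)e^{Z_n}$.
2. The human draws $a_n$ from $\Gamma(\eta_n)$.
3. The detector observes $a_n$, computes $\pi_n$, and stops or continues.

For $\ell=\log o(\pi)$ and $j=0,1$, put
$$R_j(\pi,a)=\mathbb E_j\tilde\Gamma_a(\ell+Z),\qquad R=\pi R_1+(1-\pi)R_0,\qquad H_a=R_1(\cdot,a)-R_0(\cdot,a).$$
These functions extend continuously to $\pi\in[0,1]$. We view $H_a$ as a function of $\pi$ or of $\ell$, as convenient. The public belief is a Markov chain that moves from $\pi$ to $T_a(\pi^+)$ with probability $R(\pi^+,a)$, where
$$T_a(\pi)=\frac{\pi R_1(\pi,a)}{R(\pi,a)}=\pi+\frac{\pi(1-\pi)H_a(\pi)}{R(\pi,a)},\qquad \sum_aR(\pi,a)T_a(\pi)=\pi. \tag{2}$$

### B. Performance Criterion

A possibly randomized stopping time $\tau\ge 0$ has delay and false alarm probability
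$$D_\tau=\mathbb E\max(\tau-\tau^0,0)=\mathbb E\sum_{n<\tau}\pi_n,\qquad F_\tau=\mathbb P(\tau<\tau^0)=\mathbb E(1-\pi_\tau).$$
For $\alpha\in(0,1)$, the optimal delay is
$$D(\varepsilon,\alpha)=\inf\{D_\tau:F_\tau\le\alpha\}.$$
All limits are taken as $\varepsilon\to0$ with the response, the sensor and $\alpha$ fixed. The symbol $\asymp$ means equality up to positive factors independent of $\varepsilon$.

### C. Blind Beliefs and Barriers

A belief $b$ is *blind* if $T_a(b)=b$ for all $a$. For $0<b<1$, this says that the action has the same law before and after the change.

A belief $b$ is a *barrier* if
$$(T_a(\pi)-b)(\pi-b)\ge0\quad\text{for all }\pi\text{ and }a.$$

Let $B$ be the set of blind beliefs and $B^\circ$ the set of barriers. Both are closed and independent of $\varepsilon$. By continuity, $\{0,1\}\subseteq B^\circ\subseteq B$.

## IV. Characterizing the Performance of the Quickest Detector

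### A. A First-Order Delay Law

For a closed set $S\subseteq[0,1]$ containing $0$, define
$$\lfloor u\rfloor_S=\max(S\cap[0,u]),\qquad \Phi_S(x)=\int_0^x o(\lfloor u\rfloor_S)\,du .$$
Thus $\Phi_S$ is the lower Riemann sum of $\int u/(1-u)\,du$ with partition points $S$.

**Theorem 1.** *For every response, sensor and $\alpha\in(0,1)$,*
$$D(\varepsilon,\alpha)\ge\frac{1-\varepsilon}{\varepsilon}\,\Phi_{B^\circ}(1-\alpha)-1,\qquad \limsup_{\varepsilon\to0}\varepsilon D(\varepsilon,\alpha)\le\Phi_B(1-\alpha).$$
*In particular, if $B=B^\circ$, then*
$$\lim_{\varepsilon\to0}\varepsilon D(\varepsilon,\alpha)=\Phi_B(1-\alpha). \tag{3}$$
*The condition $B=B^\circ$ holds if every $T_a$ is nondecreasing. It also holds if every $\tilde\Gamma_a$ is $K$-Lipschitz, with $K\ge1$, and $t\le g/(2eK)$.*

*Proof.* See Appendix A.

If the human ignores the sensor, every belief is blind, and (3) equals $\log(1/\alpha)-(1-\alpha)$. A single barrier in $(0,1-\alpha)$ already costs a positive fraction of this, however informative the decisions are elsewhere.

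### B. The Sure-Thing Principle and Detection Delay

**Theorem 2.** *Let $\tilde\Gamma$ be Lipschitz.*

*(i) We have $\varepsilon D(\varepsilon,\alpha)\to0$ for every sensor and every $\alpha$ if and only if*
$$\operatorname{conv}\Gamma\big((0,\pi)\big)\cap\operatorname{conv}\Gamma\big((\pi,1)\big)=\emptyset\quad\text{for all }\pi\in(0,1). \tag{4}$$
*With two actions, (4) holds if and only if $\Gamma_1$ is strictly monotone.*

*(ii) Suppose there are two actions and $\Gamma_1$ is not monotone, as is the case whenever the sure-thing principle is violated. Then there are $z_0,\alpha_0,c_0>0$ such that, for every sensor with $|Z|\le z_0$ and every $\alpha\le\alpha_0$,*
$$\lim_{\varepsilon\to0}\varepsilon D(\varepsilon,\alpha)=\Phi_B(1-\alpha)\ge c_0 .$$

*Proof.* See Appendix B.

The Lipschitz assumption covers (1) and every response that is Lipschitz in $\eta$. Strict monotonicity is the sure-thing principle imposed strictly on every pair of beliefs: a proper mixture of two beliefs must give a choice probability strictly between theirs. For binary decisions, this behavioral axiom is therefore exactly what guarantees that every sensor improves the order of the delay.

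### C. The Delay Exponent

A strong sensor may carry the public belief across a blind belief. To treat this case we use three conditions.

- **(A1)** $\mathbb E_je^{kZ}<\infty$ for $j=0,1$ and all real $k$.
- **(A2)** For some $\gamma>0$, $\Gamma(\eta)=G(o(\eta)^\gamma)$, where $G\in C^2[0,\infty)$ has bounded first and second derivatives and $G'(0)\ne0$.
- **(A3)** Two of the numbers $G_a'(0)/G_a(0)$ have opposite signs and an irrational ratio.

Finite-alphabet sensors and Gaussian mean shifts satisfy (A1). Any $\Gamma\in C^2[0,1]$ with $\Gamma'(0)\neq0$ satisfies (A2) with $\gamma=1$. Response (1) with $w\ne0$ satisfies it with $\gamma=1/2$. For two actions, (A3) says that $\Gamma_1(0)$ is irrational.

Under (A1) and (A2), each $T_a$ is $C^2$ on $(0,1)$. Call a blind belief $b\in(0,1)$ *simple* if $T_a'(b)\ne1$ for some $a$. Define its *trapping index* by
$$m_b(k)=\sum_aR(b,a)\,|T_a'(b)|^k,\qquad \kappa(b)=\sup\{k\in(0,1]:m_b(k)\le1\},$$
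with $\sup\emptyset=0$. The index is $1$ exactly when all $T_a'(b)\ge0$. Finally, put
$$\theta_0=\frac{2\gamma}{2\gamma+1}.$$

**Theorem 3.** *Assume (A1) and (A2).*

*(i) Suppose the blind beliefs in $(0,1-\alpha]$ are simple. Let $\theta(\alpha)$ be the maximum of $\theta_0$ and their trapping indices. Then there are $c,C>0$ such that, for small $\varepsilon$,*
$$c\,\varepsilon^{-\theta_0}\le D(\varepsilon,\alpha)\le C\varepsilon^{-\theta(\alpha)} .$$
*The threshold rule $\tau_\alpha=\min\{n:\pi_n\ge1-\alpha\}$ satisfies the upper bound.*

*(ii) Suppose (A3) holds and $B\cap(0,1)$ consists of finitely many simple points. Then there is $\alpha_0>0$ such that, for every $\alpha\le\alpha_0$,*
$$D(\varepsilon,\alpha)\asymp\varepsilon^{-\theta},\qquad \theta=\max\big(\{\theta_0\}\cup\{\kappa(b):b\in B\cap(0,1)\}\big).$$

*Proof.* See Appendix C.

The term $\theta_0$ is the cost of leaving beliefs near zero, where the sensor's reports barely affect the human. Each $\kappa(b)$ is the cost of escaping from one blind belief.

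### D. The Effect of Quantum Interference

Define the sensor's kernel by $W(z)=P_1(Z>z)-P_0(Z>z)\ge0$. It is log-concave for a Gaussian mean shift. It is also log-concave when $Z$ takes only one positive and one negative value, since it is then a multiple of the indicator of an interval.

**Theorem 4.** *Let the response be (1), and let the sensor satisfy (A1).*

*(i) If $w=0$ and $p\neq q$, then $D(\varepsilon,\alpha)\asymp\varepsilon^{-2/3}$ for every $\alpha$.*

*(ii) If $w$ and $q-p$ are linearly independent, which requires at least three actions, then $D(\varepsilon,\alpha)\asymp\varepsilon^{-1/2}$ for every $\alpha$.*

*(iii) If there are two actions and $w\ne0$, then there is a smallest blind belief $b$ in $(0,1)$, and*
$$D(\varepsilon,\alpha)\asymp\begin{cases}\varepsilon^{-1/2},&\alpha>1-b,\\ \varepsilon^{-1},&\alpha<1-b.\end{cases}$$
*If also $W$ is log-concave, then $b$ is the only blind belief in $(0,1)$, and*
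$$\lim_{\varepsilon\to0}\varepsilon D(\varepsilon,\alpha)=b\,\max\Big\{1-\frac{\alpha}{1-b},\,0\Big\}. \tag{5}$$

*Proof.* See Appendix D.

Part (iii) holds for arbitrarily weak interference and arbitrarily accurate sensors. Part (i) covers the steady state of Section II-C whenever $\bar\mu$ is not constant. In that model the parameters $\alpha_L,\phi\in(0,1)$ do not affect the order of the delay.

## V. Numerical Examples

### A. Prisoner's Dilemma

In the example of [1], an opponent switches from defection to cooperation, and $Z\in\{-\log4,0,\log4\}$. The cooperation rates implied by the data quoted there are $0.09$ against a known defector, $0.16$ against a known cooperator, and $0.34$ against an unknown opponent.

Reading "unknown" as $\eta=1/2$ and fitting (1) gives $p_1=0.09$, $q_1=0.16$ and $w_1=0.215$. This fit is phenomenological, since $w_1$ exceeds the bound $\sqrt{p_1q_1}$ of the amplitude construction. It is positive, so Theorem 4 applies.

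The blind belief solves $\tilde\Gamma_1(\ell+\log4)=\tilde\Gamma_1(\ell-\log4)$. With $x=\sqrt{o(b)}$, this becomes
$$x-\frac1x=\frac{5(q_1-p_1)}{4w_1},$$
so $b\approx0.600$. At $\alpha=0.05$, the optimal delays compare as follows.

| What the detector observes | Delay as $\varepsilon\to0$ |
|---|---|
| Sensor measurements | $O(\log(1/\varepsilon))$ |
| Decisions with the same $p,q$ and $w=0$ | $\asymp\varepsilon^{-2/3}$ |
| Decisions with the fitted violation | about $0.52/\varepsilon$ |
| Nothing | about $2.05/\varepsilon$ |

### B. One Human, a Continuum of Exponents

Take two actions with $\Gamma_1(\eta)=p+4(1-2p)\eta(1-\eta)$, where $p>0$ is a small irrational number. Use a binary symmetric sensor with total variation distance $t$. Then $Z=\pm z$ with $\tanh(z/2)=t$, and
$$H_1(\ell)=t\,[\tilde\Gamma_1(\ell+z)-\tilde\Gamma_1(\ell-z)].$$
The only interior blind belief is $1/2$, and it is simple. With $r=p+(1-2p)(1-t^2)$ and $s=2(1-2p)t^2(1-t^2)$,
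$$R(\tfrac12,1)=r,\qquad T_1'(\tfrac12)=1-\frac sr,\qquad T_2'(\tfrac12)=1+\frac{s}{1-r}.$$

Both derivatives are positive when $t^2\le1/2$, and also when $t$ is close enough to $1$. In these cases $\kappa=1$.

At $t^2=0.7$, the three displayed values tend to $0.3$, $-0.4$ and $1.6$ as $p\to0$. Since $0.3\log0.4+0.7\log1.6>0$, Jensen's inequality gives $\kappa=0$ for small $p$.

For each $k\in(2/3,1)$, continuity now gives an intermediate $t$ with $m_{1/2}(k)=1$, that is, $\kappa=k$. By Theorem 3(ii), every delay exponent in $[2/3,1]$ occurs for this one human, for small enough $\alpha$. Moreover, improving the sensor from $t^2=0.7$ to near-perfect accuracy raises the exponent from $2/3$ to $1$.

## VI. Conclusion

For rare changes, the performance of the human-sensor detector depends on the beliefs at which decisions lose their information. With binary decisions, violations of the sure-thing principle create such beliefs under the conditions of Theorems 2 and 4. The delay then has the order of the mean change time, at small false alarm levels. In the interference model, a generic third action removes them and gives a smaller exponent than the law of total probability does.

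Two questions remain open. We have not identified the limit of $\varepsilon D$ in general when some blind beliefs can be crossed. We also do not know whether (A3) can be removed from Theorem 3(ii).

## Appendix: Proofs of Theorems

Constants $c,C>0$ do not depend on $\varepsilon$ and may change between lines. For bounded $V$, define the drift
$$\Delta V(\pi)=\sum_aR(\pi^+,a)V(T_a(\pi^+))-V(\pi).$$
If $\mathbb E\tau<\infty$, then
$$\mathbb EV(\pi_\tau)=V(0)+\mathbb E\sum_{n<\tau}\Delta V(\pi_n). \tag{6}$$
This applies to every rule of finite delay, because $\mathbb E\tau\le D_\tau+1/\varepsilon$.

Let $v(\pi)=\sum_aR(\pi,a)(T_a(\pi)-\pi)^2$. This function is continuous and vanishes exactly on $B$. By (2),
$$\Delta\pi=\varepsilon(1-\pi),\qquad \Delta(\pi^2)\ge v(\pi^+). \tag{7}$$
The first identity, together with (6) for truncated stopping times, gives
$$\mathbb E\sum_{n<\tau}\pi_n^+\le D_\tau+1,\qquad D(\varepsilon,\alpha)\le\mathbb E\tau_\alpha\le\frac1{\varepsilon\alpha}. \tag{8}$$

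### A. Proof of Theorem 1

*Lower bound.* Put
$$V(x)=\int_0^xo\big(\lfloor\min(u,1-\alpha)\rfloor_{B^\circ}\big)\,du.$$
This function is convex and nondecreasing. It is affine on the closure of each component of $[0,1]\setminus B^\circ$. Every $T_a$ preserves these closures and fixes the points of $B^\circ$. Hence (2) gives
$$\Delta V(\pi)=V(\pi^+)-V(\pi)\le\varepsilon(1-\pi)\,o(\pi^+)=\frac{\varepsilon\pi^+}{1-\varepsilon}.$$
If $F_\tau\le\alpha$, then Jensen's inequality, (6) and (8) yield
$$\Phi_{B^\circ}(1-\alpha)=V(1-\alpha)\le\mathbb EV(\pi_\tau)\le\frac{\varepsilon(D_\tau+1)}{1-\varepsilon}.$$

*Upper bound.* Let $J_\varepsilon(\lambda)=\inf_\tau(\varepsilon D_\tau+\lambda F_\tau)$. We first show that
$$\limsup_{\varepsilon\to0} J_\varepsilon(\lambda)\le\Phi_B(1-\alpha)+\lambda\alpha\qquad(\lambda\ge0). \tag{9}$$
This is trivial for $\lambda=0$. For $\lambda>0$, fix $\delta>0$ with $\delta':=\delta(1+\lambda)<1$, and set
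$$s(u)=\min\{\lambda,\,o(\lfloor u+\delta\rfloor_B)\},\qquad V(x)=\int_0^xs(u)\,du,\qquad \beta=\inf\{u\ge 0:s(u)=\lambda\}.$$
Here $o(1)=\infty$, so $\beta\le1-\delta$. Let $\tau$ be the first time that $\pi_n\ge\beta$. It has finite mean by (7). Convexity gives $\Delta V(\pi)\ge\varepsilon(1-\pi)s(\pi)\ge0$.

Suppose $\pi<\beta$ is within distance $\delta$ of $B$. Then $o(\pi-\delta)\le s(\pi)<\lambda$, and so
$$(1-\pi)s(\pi)\ge\pi-\frac{\delta}{1-\pi+\delta}\ge\pi-\delta'.$$

If instead $\pi$ is farther than $\delta$ from $B$ and $\varepsilon<\delta/2$, then $v(\pi^+)\ge v_\delta$ for some $v_\delta>0$ independent of $\varepsilon$. By (7), the expected number of such steps is at most $1/v_\delta$. Therefore
$$\mathbb EV(\pi_\tau)\ge\varepsilon D_\tau-\delta'(\varepsilon D_\tau+1)-\varepsilon/v_\delta .$$
Since $V(x)+\lambda(1-x)=V(1)$ for $x\ge\beta$, it follows that
$$(1-\delta')J_\varepsilon(\lambda)\le V(1)+\delta'+\varepsilon/v_\delta .$$
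Also,
$$V(1)\le\int_0^1\min\{\lambda,o(\lfloor u\rfloor_B)\}\,du+\lambda\delta\le\Phi_B(1-\alpha)+\lambda\alpha+\lambda\delta.$$
Letting $\varepsilon\to0$ and then $\delta\to0$ proves (9).

By randomization, $\varepsilon D(\varepsilon,\cdot)$ is convex and nonincreasing. Let $-\lambda_\varepsilon$ be a subgradient at $\alpha$. Then
$$\varepsilon D(\varepsilon,\alpha)+\lambda_\varepsilon\alpha\le J_\varepsilon(\lambda_\varepsilon).$$
Applying (8) at level $\alpha/2$ gives $0\le\lambda_\varepsilon\le4/\alpha^2$. Each $J_\varepsilon$ is $1$-Lipschitz. The upper bound now follows from (9) along subsequences on which $\lambda_\varepsilon$ converges.

*Conditions for $B=B^\circ$.* A nondecreasing map cannot move a point across one of its fixed points. This proves the first condition.

For the second, the difference of the laws of $Z$ under $P_1$ and $P_0$ is $t(\mu_+-\mu_-)$. Here $\mu_+$ and $\mu_-$ are probability measures on $(0,\infty)$ and $(-\infty,0)$, respectively. Thus
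$$H(\ell)=t\Big(\int\tilde\Gamma(\ell+z)\,\mu_+(dz)-\int\tilde\Gamma(\ell+z)\,\mu_-(dz)\Big). \tag{10}$$
Let $b\in(0,1)$ be blind, and put $d=\min\{1,|\ell-\log o(b)|\}$. By (10), $|H_a(\ell)|\le2Ktd$.

The derivative $d\pi/d\ell=\pi(1-\pi)$ changes by a factor of at most $e$ over a unit interval of log-odds. Hence $|\pi-b|\ge\pi(1-\pi)d/e$. By (2),
$$|T_a(\pi)-\pi|\le\frac{2eKt}{g}\,|\pi-b|\le|\pi-b|,$$
so $b$ is a barrier. ∎

### B. Proof of Theorem 2

(i) In finite dimensions, the mean of a bounded random vector lies in the convex hull of any set on which it is concentrated. So (4) and (10) exclude interior blind beliefs for every sensor. Theorem 1 then gives $\varepsilon D\to0$.

Conversely, suppose (4) fails at $b$. Then there are finitely supported $\mu_+,\mu_-$ for which the bracket in (10) vanishes at $\ell=\log o(b)$. For small $t>0$, define
$$P_0(\{z\})=\frac{t\,(\mu_++\mu_-)(\{z\})}{|e^z-1|}\qquad(z\neq0),$$
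and place the remaining mass at $0$. Let $P_1(\{z\})=e^zP_0(\{z\})$.

Then $P_1-P_0=t(\mu_+-\mu_-)$, so this is a sensor for which $b$ is blind. For small $t$, Theorem 1 gives $\lim\varepsilon D\ge o(b)(1-\alpha-b)>0$ whenever $\alpha<1-b$.

With two actions, (4) forces $\Gamma_1$ to be injective on $(0,1)$, and hence strictly monotone. Strict monotonicity clearly implies (4).

(ii) Choose $0<\eta_1<\eta_2<\eta_3<1$ such that $\Gamma_1(\eta_2)$ is strictly above, or strictly below, both $\Gamma_1(\eta_1)$ and $\Gamma_1(\eta_3)$. Whenever $Z$ is integrable under both laws, Fubini's theorem gives
$$H_1(\ell)=\int\tilde\Gamma_1'(\ell+z)\,W(z)\,dz. \tag{11}$$
So $H_1$ is a positive multiple of the derivative of the smoothed response
$$\bar\Gamma(\ell)=\frac{\int\tilde\Gamma_1(\ell+z)W(z)\,dz}{\int W(z)\,dz}.$$

If $|Z|\le z_0$, then $|\bar\Gamma-\tilde\Gamma_1|\le Kz_0$, where $K\ge1$ is a Lipschitz constant. For small $z_0$, the function $\bar\Gamma$ therefore has a local extremum strictly between $\log o(\eta_1)$ and $\log o(\eta_3)$. This gives a blind belief in $(\eta_1,\eta_3)$.

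Since $t\le e^{z_0}-1$, we also have $B=B^\circ$ for small $z_0$. Thus (3) holds, and $\Phi_B(1-\alpha)\ge o(\eta_1)(1-\alpha-\eta_3)$. Take $\alpha_0=(1-\eta_3)/2$ and $c_0=o(\eta_1)\alpha_0$. ∎

### C. Proof of Theorem 3

**Step 1: beliefs near zero.** With $x=o(\pi)^\gamma$, we have $R_j(\pi,a)=\mathbb E_jG_a(xe^{\gamma Z})$. By (A1) and (A2), this is $C^2$ in $x\ge0$, and
$$H_a=\chi\, G_a'(0)\,x+O(x^2),\qquad \chi=\mathbb E_1e^{\gamma Z}-\mathbb E_0e^{\gamma Z}>0. \tag{12}$$
Hence $v(\pi)\le C\pi^{2+2\gamma}$ on $[0,1]$, and $v(\pi)\ge c\pi^{2+2\gamma}$ near $0$. In particular, $0$ is isolated in $B$. Also $g\pi\le T_a(\pi)\le\pi/g$.

Let $h=\varepsilon^{1/(1+2\gamma)}$, so that $\varepsilon/h=h^{2\gamma}=\varepsilon^{\theta_0}$. Define $V_0$ by
$$V_0(0)=V_0'(0)=0,\qquad V_0''(\pi)=h^{-1}\min\{1,(h/\pi)^{1+2\gamma}\}.$$
Then $0\le V_0'(\pi)\le\min\{\pi/h,\,1+1/(2\gamma)\}$ and $V_0(\pi)\ge\pi-h$.

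The function $V_0''$ varies by a bounded factor over $[g\pi,\pi/g]$. So Taylor's formula and (2) show that $\Delta V_0(\pi)$ is the sum of $V_0(\pi^+)-V_0(\pi)$ and a term comparable to $V_0''(\pi^+)v(\pi^+)$. Consequently, for some $r>0$ and all small $\varepsilon$,
$$\Delta V_0\le C\varepsilon^{\theta_0}\pi^+\ \text{ on }[0,1],\qquad \Delta V_0\ge c\,\varepsilon^{\theta_0}\pi\ \text{ on }[0,r]. \tag{13}$$
The second inequality uses the first summand when $\pi\le h$, and the second summand when $\pi>h$.

If $F_\tau\le\alpha$, then Jensen's inequality, (6), (8) and (13) give
$$1-\alpha-h\le C\varepsilon^{\theta_0}(D_\tau+1).$$
This is the lower bound in (i).

**Step 2: expansion at a simple blind belief $b$.** Write $\xi=\pi-b$ and $M_a=T_a'(b)$. Differentiating the last identity in (2) gives $\sum_aR(b,a)M_a=1$. Since $b$ is simple, some $|M_a|$ lies outside $\{0,1\}$.

Thus $m_b$ is strictly convex on $(0,\infty)$, with $m_b(0+)\le1\le m_b(1)$. It follows that $m_b<1$ on $(0,\kappa(b))$ and $m_b>1$ on $(\kappa(b),\infty)$. If $\kappa(b)>0$, then $m_b(\kappa(b))=1$.

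Near $b$, one step sends $\xi$ to $M_a\xi+O(\varepsilon+\xi^2)$ with probability $R(b,a)+O(\varepsilon+|\xi|)$. For $0<k<2$ and $\bar k=\min(k,1)$, we obtain
$$\Delta|\xi|^k=(m_b(k)-1)|\xi|^k+O\big(\varepsilon^{\bar k}+|\xi|^{k+\bar k}\big). \tag{14}$$
For $k\le1$ this uses $\big||x|^k-|y|^k\big|\le|x-y|^k$. For $k>1$ it uses the mean value theorem.

**Step 3: the upper bound in (i).** Write $\theta=\theta(\alpha)$. If $\theta=1$, use (8). Suppose $\theta<1$. Simple blind beliefs are isolated, so $B\cap[0,1-\alpha]$ is finite.

Fix a blind belief $b\in(0,1-\alpha]$. Choose $\delta\in(0,\theta)$ with $\theta-\delta\ne\kappa(b)$, and let $\sigma\in\{-1,1\}$ be the sign of $m_b(\theta-\delta)-1$. Put
$$U=|\xi|^\theta+|\xi|^{\theta+\delta}+\sigma\varepsilon^\delta|\xi|^{\theta-\delta}.$$
Since $m_b(\theta)\ge1$ and $m_b(\theta+\delta)>1$, (14) gives
$$\Delta U\ge c|\xi|^{\theta+\delta}+c\,\varepsilon^\delta|\xi|^{\theta-\delta}-C\big(\varepsilon^\theta+|\xi|^{2\theta}+\varepsilon^\delta|\xi|^{2(\theta-\delta)}\big).$$
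Hence there are $r,K_0>0$ such that $\Delta U\ge\varepsilon^\theta$ for $K_0\varepsilon\le|\xi|\le r$.

Choose the following constants in turn, independently of $\varepsilon$:

- $K_1$, such that $U\le K_1\varepsilon^\theta$ when $|\xi|\le K_0\varepsilon$;
- $K_2\ge K_0$, such that $U\ge K_1\varepsilon^\theta$ when $|\xi|\ge K_2\varepsilon$;
- $K_3\ge K_2$, such that one step from $|\xi|\le K_2\varepsilon$ ends in $|\xi|\le K_3\varepsilon$.

The function $U_1=\max(U,K_1\varepsilon^\theta)$ has nonnegative drift on $|\xi|\le r$. Indeed, at each such point either $U_1=K_1\varepsilon^\theta$, which is its minimum, or $\Delta U_1\ge\Delta U\ge\varepsilon^\theta$. The latter bound holds throughout $K_2\varepsilon\le|\xi|\le r$.

Let $\psi$ be $\xi/\varepsilon$ clipped to $[-K_3,K_3]$. By (7), $\Delta\psi=1-\pi$ on $|\xi|\le K_2\varepsilon$. Everywhere, $\Delta\psi\ge-2K_3$. Therefore
$$V_b=U_1+\frac{\varepsilon^\theta\psi}{4K_3}\qquad\text{satisfies}\qquad\Delta V_b\ge c\,\varepsilon^\theta\ \text{ on }|\xi|\le r .$$

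Take disjoint fixed neighborhoods of the points of $B\cap[0,1-\alpha]$. Let $V$ equal $V_b$ on the neighborhood of $b$, using $V_0$ at zero, and let $V=0$ elsewhere. Then $V$ is bounded uniformly in $\varepsilon$.

Shrink $r$ so that, for small $\varepsilon$, one step from within distance $r$ of any of these points stays in its neighborhood. Within that distance, $\Delta V\ge c\varepsilon^\theta\pi$. On the rest of $[0,1-\alpha]$, we have $\Delta V\ge-C$ and $v(\pi^+)\ge c$. By (7), a large constant $K_4$ gives
$$\Delta(V+K_4\pi^2)\ge c\,\varepsilon^\theta\pi\quad\text{on }[0,1-\alpha].$$
Applying (6) to $\tau_\alpha$ proves $D_{\tau_\alpha}\le C\varepsilon^{-\theta}$.

**Step 4: the belief reaches a blind belief of maximal index.** Assume the hypotheses of (ii). Call $z\in(0,1)$ *accessible* if, for each neighborhood $I$ of $z$, there are $\rho>0$ and $s<1$ with the following property. For all small $\varepsilon$, the chain enters $I$ before exceeding $s$ with probability at least $\rho$.

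The accessible set is closed in $(0,1)$. It is mapped into itself by each $T_a$, because $T_a$ is continuous and each action has probability at least $g$.

We claim that all small positive beliefs are accessible. Use the coordinate $Y=o(\pi)^{-\gamma}$. In it, $T_a$ becomes $S_a(Y)=Yh_a(1/Y)$, where $h_a=(R_0/R_1)^\gamma$ is $C^2$ in $x$ and $h_a(0)=1$. Hence
$$S_a(Y)=Y-s_a+O(1/Y),\qquad S_a'(Y)=1+O(1/Y^2),\qquad s_a=\gamma\chi\,\frac{G_a'(0)}{G_a(0)} .$$

Fix an action $a$ with $s_a>0$. Take $Y_0$ so large that $S_a$ is increasing and $S_a(Y)\le Y-s_a/2$ on $[Y_0,\infty)$. Let $I\subset(Y_0,\infty)$ be an open interval.

Its successive preimages $I_k$ under this branch of $S_a$ move to infinity at least linearly in $k$. Their lengths are bounded below, because $\sum k^{-2}<\infty$. Thus $I_k\supset[y_k-4d,y_k+4d]$, where $y_k\to\infty$ and $d>0$ does not depend on $k$.

Since $\mathbb E(1-\pi_n)=(1-\varepsilon)^n$, the chain almost surely reaches $\{Y\le y_k\}$. For large $k$ and small $\varepsilon$, it first does so in $[y_k-C,y_k]$, with $C$ independent of $k$.

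By (A3), the nonnegative integer combinations of the numbers $-s_{a'}$, $a'\in\mathcal A$, are dense in $\mathbb R$. Choose finitely many action words whose corresponding sums approximate every point of $[0,C]$ within $d$. Fix $k$ so large that the $O(1/Y)$ errors along each word total less than $d$. For small $\varepsilon$, the prediction steps $\pi\mapsto\pi^+$ add less than $d$ more.

One of the words therefore takes the chain to within $3d$ of $y_k$. Then $k$ repetitions of $a$ take it into $I$, again for small $\varepsilon$. The number of prescribed actions is bounded independently of $\varepsilon$. So this event has probability bounded below, and along it the belief stays bounded away from $1$. The claim follows.

Let $\beta$ be the supremum of those $z$ for which all of $(0,z]$ is accessible. If $\beta=1$, every interior blind belief is accessible.

Suppose $\beta<1$. Then $\beta$ is accessible. Each $T_a((0,\beta])$ is an accessible interval with infimum $0$, so $T_a\le\beta$ on $(0,\beta]$. By (2), this forces $T_a(\beta)=\beta$, and then $T_a'(\beta)\ge0$, for all $a$. Hence $\kappa(\beta)=1$.

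In both cases, if interior blind beliefs exist, one of maximal index is accessible.

**Step 5: the lower bound in (ii).** By (i), it remains to show that $D\ge c\varepsilon^{-\kappa}$ for small $\alpha$ whenever $b$ is accessible and $\kappa=\kappa(b)>0$.

Let $V=|\xi|^\kappa-|\xi|^{3\kappa/2}\ge0$. Since $m_b(\kappa)=1<m_b(3\kappa/2)$, (14) gives $\Delta V\le C\varepsilon^\kappa$ on $|\xi|\le r$ for small $r$. Take $r<\min(b,1-b)$ small enough that $V\ge r^\kappa/2$ at the first exit from this interval.

If the chain starts in $|\xi|\le r'$, optional stopping bounds the probability of an exit within $n$ steps by
$$\frac{2\big((r')^\kappa+Cn\varepsilon^\kappa\big)}{r^\kappa}.$$
This is at most $1/2$ for a small fixed $r'$ and $n=\lfloor c\,\varepsilon^{-\kappa}\rfloor$.

By accessibility and the strong Markov property, there are $\rho>0$ and $s\in[b+r,1)$ such that the following event $E$ has probability at least $\rho/2$. Before ever exceeding $s$, the chain spends $n$ consecutive steps in $[b-r,b+r]$.

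Set $\alpha_0=\rho(1-s)/4$. If $F_\tau\le\alpha_0$, Markov's inequality gives $\mathbb P(\pi_\tau\le s)\le\rho/4$. On $E\cap\{\pi_\tau>s\}$, all $n$ of those steps precede $\tau$. Hence
$$D_\tau\ge\frac{\rho}{4}\,(b-r)\,n\ge c\,\varepsilon^{-\kappa}. \qquad ∎$$

### D. Proof of Theorem 4

Let $\eta$ be the report generated from the prior $\pi\in(0,1)$. For response (1),
$$H=(q-p)\,(\mathbb E_1-\mathbb E_0)\eta+2w\,(\mathbb E_1-\mathbb E_0)\sqrt{\eta(1-\eta)},$$
and $(\mathbb E_1-\mathbb E_0)\eta>0$. So there is no interior blind belief in cases (i) and (ii).

If $w=0$, (A2) holds with $\gamma=1$ and $G(x)=(p+qx)/(1+x)$. If $w\neq0$, it holds with $\gamma=1/2$ and
$$G(x)=\frac{p+2wx+qx^2}{1+x^2}.$$
Theorem 3(i) now proves (i) and (ii).

For (iii), label the actions so that $w_1>0$. By (12), $H_1>0$ near $\pi=0$. The same expansion in $1/x$ gives $H_1<0$ near $\pi=1$, because $\mathbb E_1e^{-Z/2}<\mathbb E_0e^{-Z/2}$. So $H_1$ has a smallest zero $b$ in $(0,1)$ and is positive on $(0,b)$. Theorem 3(i) settles the case $\alpha>1-b$.

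*The map $T_1$ is increasing.* Write $\tilde\Gamma_1(u)=N(u)/(1+e^u)$, where
$$N(u)=p_1+2w_1e^{u/2}+q_1e^u$$
is log-convex. Let $\tilde{\mathbb E}_j$ denote expectation under $P_j$ reweighted in proportion to $\tilde\Gamma_1(\ell+Z)$. Differentiation gives
$$\frac{d}{d\ell}\log o(T_1)=1+(\tilde{\mathbb E}_1-\tilde{\mathbb E}_0)\big[(\log N)'(\ell+Z)\big]-(\tilde{\mathbb E}_1-\tilde{\mathbb E}_0)\eta .$$
The likelihood ratio of the reweighted laws is proportional to $e^Z$, and $(\log N)'$ is increasing. So the middle term is nonnegative. The subtracted term is less than $1$, because $0<\eta<1$. The derivative is therefore positive.

*The case $\alpha<1-b$.* Being increasing, $T_1$ moves no belief across $b$. Since $H_2=-H_1$, we have $T_2(\pi)\le\pi$ for $\pi\le b$. Also $H_1'(b)\le0$, so $T_2'(b)\ge1$. Hence $T_2\ge b$ on $[b,b+r]$ for some $r\in(0,1-b)$.

Let $V$ be $\pi-b$ clipped to $[0,r]$. Then $\sum_aR(\pi,a)V(T_a(\pi))\le V(\pi)$ in each of three ranges:

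- For $\pi\le b$, both sides vanish.
- For $b\le\pi\le b+r$, both images lie in $[b,1]$, where $V$ is concave.
- For $\pi\ge b+r$, the value $V(\pi)$ is maximal.

Therefore $\Delta V\le V(\pi^+)-V(\pi)\le\varepsilon\pi^+/b$. Since $V(\pi)\ge r(\pi-b)$, (6) and (8) give
$$r(1-\alpha-b)\le\frac{\varepsilon(D_\tau+1)}{b}$$
whenever $F_\tau\le\alpha$. Together with (8), this proves $D\asymp1/\varepsilon$.

*Log-concave $W$.* The derivative $G_1'(x)$ has the sign of $w_1(1-x^2)+(q_1-p_1)x$. So $\tilde\Gamma_1'$ is positive to the left of a single point $u_0$ and negative to its right. For $\ell<\ell'$, log-concavity implies that
$$W(u-\ell')\,W(u_0-\ell)-W(u-\ell)\,W(u_0-\ell')$$
is nonpositive for $u<u_0$ and nonnegative for $u>u_0$. Multiply by $\tilde\Gamma_1'(u)$, integrate, and use (11). This gives
$$W(u_0-\ell)\,H_1(\ell')\le W(u_0-\ell')\,H_1(\ell).$$

At any zero $\ell$ of $H_1$, we have $W(u_0-\ell)>0$. Otherwise the interval on which $W(\cdot-\ell)$ is positive would lie on one side of $u_0$, and (11) would be nonzero. The last display thus shows that $H_1$ is nonnegative to the left of each zero and nonpositive to its right.

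Two zeros would then force $H_1$ to vanish on an interval. But $\tilde\Gamma_1$ is bounded and analytic on the strip $|\operatorname{Im}u|<1$, so $H_1$ is analytic, and it is not identically zero. Hence $b$ is its only zero in $(0,1)$.

It follows that $T_2$ always moves the belief away from $b$, while $T_1$ never moves it across $b$. So $B=B^\circ=\{0,b,1\}$, and (3) reduces to (5). ∎
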